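\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\MISE{\mathrm{MISE}}
\def\D{\mathscr{D}}

\title{A Short Proof of the Convergence Rate of the\\ Maximum Bernstein Likelihood Density Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Guan (2016) makes two assertions about the maximum likelihood estimate of a smooth density by a mixture of the distributions beta$(i+1,m-i+1)$, $i=0,\ldots,m$. One is pointwise asymptotic normality, and the other is a bound on the mean integrated squared error. A short elementary proof of the error bound is given under the original hypotheses. It yields the explicit variance term $O(\sqrt{m\log n}/n)$, which is sharp up to the logarithmic factor. The normality assertion is shown to be false as stated, even after its normalization is corrected. In its place, asymptotic normality is proved for local averages of the estimate.

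\medskip
\noindent\textbf{Keywords:} Bernstein polynomials; Beta mixture; Density estimation; Legendre polynomials; Maximum likelihood; Rule of signs.

\noindent{\em AMS subject classifications.} Primary 62G07, 62G20
\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_n$ be a random sample from an unknown density $f$ on $[0,1]$. Bernstein polynomials have been used to estimate $f$ since Vitale (1975), and Ghosal (2001) obtained convergence rates in the corresponding beta mixture model. Lorentz (1963) showed that, for a positive function, approximation by Bernstein type polynomials with nonnegative coefficients keeps improving with the smoothness of the function. On this basis Guan (2016) proposed fitting the coefficients by maximum likelihood. His Theorem 4.1 asserts (i) pointwise asymptotic normality and (ii) a mean integrated squared error (MISE) of order $\kappa/n+m^{-2k}$. Here $m$ is the degree, $2k$ is the number of derivatives of $f$, and $\kappa$ counts the coefficients whose error can exceed a small threshold.

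The original argument expands the log-likelihood, applies the law of the iterated logarithm, expands the score equations, and inverts an information matrix of growing size. The score equations need not hold when the maximum is on the boundary of the simplex. Later papers state bounds of order $(\log n)^2/n$ (Guan, 2017) and $\log n/n$ (Wang and Guan, 2019), but these conflict with the lower bound proved below; see Remark \ref{rem:lower}. The general theory of sieves (Wong and Shen, 1995; Birg\'e and Massart, 1998; van de Geer, 2000) uses entropy estimates and chaining, and gives Hellinger bounds that do not involve $\kappa$.

We prove (ii) in three steps.
\begin{enumerate}
\item Up to a negligible error, every density in the model is a polynomial of degree less than $d\asymp\sqrt{m\log n}$.
\item One directional derivative of the likelihood then bounds the estimation error by $O(d/n)$.
\item Descartes' rule of signs gives $d=O(\kappa)$.
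\end{enumerate}
The only concentration result needed is Bernstein's inequality for sums of bounded real random variables. No likelihood expansion, matrix inversion, entropy estimate or chaining is used, and the maximum may lie anywhere in the simplex.

Several ingredients come from earlier work. The eigenvalues in the first step are those of the Bernstein--Durrmeyer operator (Derriennic, 1981). That smooth mixtures have small effective dimension was exploited by Ghosal and van der Vaart (2001) for normal kernels and by Rousseau (2010) for beta kernels. The second step starts from the gradient inequality of Lindsay (1983). It compares uniform, $L_2$ and empirical norms of polynomials in a way familiar from series estimation (Barron and Sheu, 1991; Newey, 1997). The third step uses sinusoidal mixing weights, as Polyanskiy and Wu (2020) did to construct normal mixtures with many modes.

Assertion (i) cannot be proved, because it is false. We give counterexamples and prove a weaker statement, for local averages, in the spirit of the work of Lambert and Tierney (1984) on Poisson mixtures. None of this is needed for (ii).

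Section 2 describes the model and the likelihood. Section 3 states the results, and Section 4 says what remains open. The proofs are collected in the Appendix, where the proof of (ii) occupies A.1--A.3.

\section{Methodology}

Integrals are over $[0,1]$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L_2[0,1]$. We write $P_n\psi=n^{-1}\sum_j\psi(x_j)$ and $P\psi=\int\psi f$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\subsection{Bernstein Polynomial Model}

Put $b_{mi}(t)=\binom mi t^i(1-t)^{m-i}$ and $\beta_{mi}=(m+1)b_{mi}$. The model $\D_m$ is the set of mixtures $\sum_{i=0}^m p_i\beta_{mi}$ with $p_i\ge0$ and $\sum_i p_i=1$. Since $\sum_i b_{mi}=1$, its members take values in $[0,m+1]$. Throughout,
\[
d=\big\lceil 3\sqrt{(m+1)\log n}\,\big\rceil .
\]
Let $L_0,L_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $\|L_j\|_\infty^2=2j+1$. By the Cauchy--Schwarz inequality, $\|q\|_\infty\le d\|q\|$ for every polynomial $q$ of degree less than $d$.

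\begin{lemma}\label{lem:dim}
Suppose that $m<n$ and $n\ge8$. Let $h$ be the difference of two members of $\D_m$, and let $q=\sum_{j<d}\langle h,L_j\rangle L_j$. Then
\[
\|h-q\|_\infty\le n^{-2},\qquad\text{and hence}\qquad \|h\|_\infty\le d\|h\|+n^{-2}.
\]
\end{lemma}

\subsection{The Bernstein Likelihood}

Let $\hat f_B=\sum_i\hat p_i\beta_{mi}$ maximize $P_n\log g$ over $g\in\D_m$. It is positive at the observations, because $1\in\D_m$. For $m<n$ it is almost surely unique, by strict concavity.

For any $g\in\D_m$, the derivative of $s\mapsto P_n\log\{(1-s)\hat f_B+sg\}$ at $s=0$ is nonpositive. That is,
\begin{equation}\label{eq:grad}
P_n(g/\hat f_B)\le1 .
\end{equation}
Suppose that $g>0$ and put $h=\hat f_B-g$. Then (\ref{eq:grad}) says that $P_n(h/\hat f_B)\ge0$. Since $h/\hat f_B=h/g-h^2/(g\hat f_B)$, we obtain
\begin{equation}\label{eq:basic}
P_n\frac{h^2}{g\hat f_B}\le P_n\frac hg .
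\end{equation}
This inequality is all that the proof of (ii) uses about the likelihood.

\section{Asymptotic Results}

The hypotheses of Guan's theorem are the following.

\medskip\noindent
\textbf{Condition (A).} For an integer $k\ge1$ and some $0<\alpha\le1$, the density $f$ has $2k$ continuous derivatives, $0<\delta\le f\le M_0$, and $|f^{(2k)}(t)-f^{(2k)}(s)|\le|t-s|^\alpha$. The degree satisfies $C_1n^{1/(2k+1)}\le m\le C_2n^{1/(2k)}$ with $C_1,C_2>0$. The density $\pi_m=\sum_ip_i\beta_{mi}\in\D_m$ satisfies
\begin{equation}\label{eq:approx}
|f(t)-\pi_m(t)|\le C\Delta_m(t)^{2k+\alpha},\qquad
\Delta_m(t)=\max\big\{m^{-1},\sqrt{t(1-t)/m}\big\}.
\end{equation}

Under (A) we have $m=O(\sqrt n)$, $\log n\asymp\log m$ and $\|f-\pi_m\|_\infty=O(m^{-k-\alpha/2})$. For a fixed $r>(k+1)/(2k)$, Guan defines
\[
\kappa=\kappa^{(r)}_{mn}=\sup_{\hat p}\sum_{i=1}^m I(|\hat p_i-p_i|>n^{-r}).
\]
We take the supremum over the values of $\hat p$ as the sample varies, so that $\kappa$ is nonrandom, as a bound on the MISE must be. The proofs apply equally to the essential supremum. With $\sigma^2(t)=\Var\{\hat f_B(t)\}$, his two assertions under (A) are:
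\begin{itemize}
\item[(i)] $\sqrt n\{\hat f_B(t)-\pi_m(t)\}/\sigma(t)\to N(0,1)$ in distribution;
\item[(ii)] $\MISE(\hat f_B)=\E\|\hat f_B-f\|^2=O(\kappa/n)+O(m^{-2k})$.
\end{itemize}

Our first theorem requires no smoothness.

\begin{theorem}\label{thm:risk}
Let $m=O(\sqrt n)$. Suppose that the sampling density $f$ and a density $g\in\D_m$, both of which may depend on $n$, take values in a fixed interval $[a,A]\subset(0,\infty)$, and that $d\|f-g\|\to0$. Then
\[
\E\|\hat f_B-g\|^2=O\big(d/n+\|f-g\|^2\big).
\]
\end{theorem}

When $f=g$, this theorem and Lemma \ref{lem:dim} give
\begin{equation}\label{eq:sup}
\E\|\hat f_B-g\|_\infty^2=O(d^3/n).
\end{equation}

\begin{theorem}\label{thm:kappa}
Under {\rm(A)}, $\kappa\ge\lfloor\sqrt{m\log m}/(2\pi)\rfloor$ for all large $n$.
\end{theorem}

Under (A), Theorem \ref{thm:risk} applies with $g=\pi_m$, since $d\|f-\pi_m\|_\infty=O(d/m)\to0$. Theorem \ref{thm:kappa} gives $d=O(\kappa)$. The triangle inequality now yields the main result.

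\begin{corollary}\label{cor:main}
Under {\rm(A)},
\[
\MISE(\hat f_B)=O\big(\sqrt{m\log n}/n\big)+O(m^{-2k-\alpha}),
\]
and assertion {\rm(ii)} holds.
\end{corollary}

\begin{remark}\rm
For $m\asymp n^{1/(2k+1)}$, Guan deduced the rate $n^{-2k/(2k+1)}$ from (ii) and $\kappa\le m$. Both terms in Corollary \ref{cor:main} are smaller than this by a power of $n$.
\end{remark}

We turn to (i). Since $\sigma(t)$ is already the standard deviation of the estimate, the factor $\sqrt n$ is presumably a slip. Removing it does not make the assertion true.

\begin{theorem}\label{thm:false}
\begin{itemize}
\item[(a)] Let $m$ be as in {\rm(A)} and let $t\ne1/2$. There is a linear density $f$ for which {\rm(A)} holds with $\pi_m=f$, but {\rm(i)} fails.
\item[(b)] Let $k\ge1$ and $0<\alpha<1/2$. There are $f$, $m$ and $\pi_m$ satisfying {\rm(A)} such that, along a subsequence and for almost every $t$,
\[
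|\hat f_B(t)-\pi_m(t)|/\sigma(t)\to\infty\quad\text{in probability}.
\]
\end{itemize}
\end{theorem}

Normality does hold under (A) after averaging over a window of width about $m^{-1/2}$. For $t\in[0,1]$ define
\[
u_t=\sum_{i:\,|i-mt|\le\sqrt m}b_{mi},\qquad
Y_t=\int\frac{u_t}{f}\,(\hat f_B-f),\qquad
v_t^2=\Var\Big\{\frac{u_t(x_1)}{f(x_1)}\Big\}.
\]

\begin{theorem}\label{thm:clt}
Under {\rm(A)}, $v_t^2\asymp m^{-1/2}$ uniformly in $t$, and $\sqrt n\,Y_t/v_t\to N(0,1)$ in distribution for every $t\in[0,1]$. Moreover, $\MISE(\hat f_B)\ge c\sqrt m/n$ for all large $n$.
\end{theorem}

\begin{remark}\label{rem:lower}\rm
The rate $\log n/n$ in Guan (2016) is conditional on $\kappa=O(\log m)$. Under (A), that condition never holds, by Theorem \ref{thm:kappa}, and that rate is never attained, by Theorem \ref{thm:clt}. For example, $f\equiv1$ and $m=\lfloor\sqrt n\rfloor$ give $\MISE(\hat f_B)\ge cn^{-3/4}$. This example also contradicts Theorem 5 of Guan (2017) and Theorem 3.2 of Wang and Guan (2019), as stated in their arXiv versions, with their $k$ equal to $2$.
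\end{remark}

\section{Concluding Remarks}

The model has $m$ parameters, but nonnegativity of the weights leaves only about $\sqrt{m\log n}$ directions in which a density can move appreciably. Working with the density, and not with its coefficients, reduces the error bound to inequality (\ref{eq:basic}).

Theorem \ref{thm:false}(b) uses the freedom that (\ref{eq:approx}) leaves in the choice of $\pi_m$. It does not exclude a pointwise limit theorem, without the factor $\sqrt n$, about a specially chosen center such as $\E\hat f_B(t)$ or a best approximation of $f$. We neither prove nor disprove such a theorem. The localization method of Han, Mart\'inez Le\'on and Qian (2026) for normal and Poisson mixtures may be useful for that question.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. {\em Ann. Statist.} 19, 1347--1369.

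Birg\'e, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. {\em Bernoulli} 4, 329--375.

Derriennic, M. M. (1981). Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. {\em J. Approx. Theory} 31, 325--343.

Ghosal, S. (2001). Convergence rates for density estimation with Bernstein polynomials. {\em Ann. Statist.} 29, 1264--1280.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\em Ann. Statist.} 29, 1233--1263.

Guan, Z. (2016). Efficient and robust density estimation using Bernstein type polynomials. {\em J. Nonparametr. Stat.} 28, 250--271. arXiv:1404.7084.

Guan, Z. (2017). Bernstein polynomial model for grouped continuous data. {\em J. Nonparametr. Stat.} 29, 831--848. arXiv:1506.06330.

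Han, Y., Mart\'inez Le\'on, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

Lambert, D. and Tierney, L. (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. {\em Ann. Statist.} 12, 1388--1399.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. {\em Univ. California Publ. Statist.} 1, 277--330.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. {\em Ann. Statist.} 11, 86--94.

Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. {\em Math. Ann.} 151, 239--251.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. {\em J. Econometrics} 79, 147--168.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

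Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density. {\em Ann. Statist.} 38, 146--180.

van de Geer, S. (2000). {\em Empirical Processes in M-Estimation}. Cambridge University Press.

Vitale, R. A. (1975). A Bernstein polynomial approach to density function estimation. In {\em Statistical Inference and Related Topics}, Vol. 2, 87--99. Academic Press.

Wang, T. and Guan, Z. (2019). Bernstein polynomial model for nonparametric multivariate density. {\em Statistics} 53. arXiv:1901.07515.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\em Ann. Statist.} 23, 339--362.

\endgroup

\section*{Appendix: Proofs}

In A.2--A.5, $n$ is taken sufficiently large.

\subsection*{A.1\quad Proof of Lemma \ref{lem:dim}}

Let $T\phi=\sum_i\langle\beta_{mi},\phi\rangle b_{mi}$. The beta moments and the binomial factorial moments are
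\[
\langle\beta_{mi},t^j\rangle=\prod_{l=1}^j\frac{i+l}{m+1+l},\qquad
\sum_i b_{mi}(t)\prod_{l=1}^j(i+1-l)=t^j\prod_{l=1}^j(m+1-l).
\]
Hence, for $j\le m$, $Tt^j$ equals $\lambda_jt^j$ plus terms of lower degree, where
\[
\lambda_j=\prod_{l=1}^j\frac{m+1-l}{m+1+l}\le e^{-j^2/(m+1)}.
\]
The inequality follows from $(1-x)/(1+x)\le e^{-2x}$ on $[0,1]$. Since $L_j$ is orthogonal to polynomials of lower degree,
\[
\sum_i\langle\beta_{mi},L_j\rangle^2=(m+1)\langle TL_j,L_j\rangle=(m+1)\lambda_j\le n^{-8},\qquad d\le j\le m.
\]
Thus $|\langle h,L_j\rangle|\le2n^{-4}$ for these $j$. As $h$ has degree at most $m<n$,
\[
\|h-q\|_\infty\le n\cdot2n^{-4}\cdot\sqrt{2n}\le n^{-2}.\tag*{$\square$}
\]

\subsection*{A.2\quad Proof of Theorem \ref{thm:risk}}

Let $h=\hat f_B-g$ and let $q$ be as in Lemma \ref{lem:dim}. We estimate the two sides of (\ref{eq:basic}).

\medskip\noindent{\em The right side.}
Since $\int q=\int h=0$, we have $P(q/g)=\int q(f-g)/g$. The Cauchy--Schwarz inequality and Lemma \ref{lem:dim} give
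\begin{equation}\label{eq:score}
P_n\frac hg\le S\|h\|+\frac1{an^2},\qquad
S=\frac{\|f-g\|}{a}+\Big[\sum_{j<d}\Big\{(P_n-P)\frac{L_j}{g}\Big\}^2\Big]^{1/2}.
\end{equation}
Each term of the sum has mean at most $A/(a^2n)$. Hence $\E S^2=O(d/n+\|f-g\|^2)$.

\medskip\noindent{\em The left side.}
Let $\Omega$ be the event that $|(P_n-P)\psi|\le1/(d\log n)$ for all the functions
\[
\psi=L_jL_l\quad\text{and}\quad\psi=\sqrt d\,L_j/g,\qquad 0\le j,l<d.
\]
Each has $\|\psi\|_\infty\le Cd$ and $P\psi^2\le Cd$. Bernstein's inequality therefore gives $\Pr\{|(P_n-P)\psi|>x\}\le2e^{-cnx^2/d}$ for $0<x\le1$. Since $d^3=O(n^{3/4}\log^{3/2}n)$,
\[
\Pr(\Omega^c)\le4d^2\exp\{-cn/(d^3\log^2n)\}=O(n^{-2}).
\]
On $\Omega$ we have $dS\le d\|f-g\|/a+1/\log n\to0$. Expanding $q^2$ in the products $L_jL_l$, we also have on $\Omega$
\[
P_nq^2\ge Pq^2-\frac{1}{d\log n}\Big(\sum_{j<d}|\langle q,L_j\rangle|\Big)^2\ge\Big(a-\frac1{\log n}\Big)\|q\|^2.
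\]

\medskip\noindent{\em Conclusion.}
Suppose that $\Omega$ occurs and $\|h\|>1/n$. Then $\|h-q\|_\infty\le\|h\|/n$, so the last display gives $P_nh^2\ge a\|h\|^2/2$. Also $\hat f_B\le A+2d\|h\|$, by Lemma \ref{lem:dim}. Substituting these bounds and (\ref{eq:score}) in (\ref{eq:basic}), and dividing by $\|h\|$, we get
\[
\|h\|\le C(S+1/n)(1+d\|h\|).
\]
Because $Cd(S+1/n)\le1/2$ on $\Omega$, it follows that $\|h\|\le2C(S+1/n)$.

Thus $\|h\|^2\le C(S^2+n^{-2})$ on all of $\Omega$. Off $\Omega$ we use $\|h\|^2\le\|h\|_\infty\int|h|\le2(m+1)$. Therefore
\[
\E\|h\|^2\le C(\E S^2+n^{-2})+2(m+1)\Pr(\Omega^c)=O(d/n+\|f-g\|^2).\tag*{$\square$}
\]

\subsection*{A.3\quad Proof of Theorem \ref{thm:kappa}}

We find two samples whose estimates cross many times. Put $N=\lfloor\sqrt{m\log m}/(2\pi)\rfloor$, $\omega=2\pi N/(m+1)$, and
\[
w(t)=\sum_{j=0}^m\cos(j\omega)\,b_{mj}(t)=\mathrm{Re}\,z(t)^m,\qquad z(t)=1-t+te^{\mathrm i\omega}.
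\]
The point $z(t)$ moves along a chord of the unit circle. Since $\omega^2\le(\log m)/m$,
\[
|z(t)|^m\ge\cos^m(\omega/2)\ge\{1-(\log m)/(8m)\}^m\ge m^{-1/7}.
\]
The argument of $z(t)^m$ increases continuously from $0$ to $2\pi N-\omega$. So there are $2N$ points at which $w$ alternates in sign and $|w|\ge m^{-1/7}$.

Since $\sum_{j=0}^m\cos(j\omega)=0$, the functions $g^\pm=1\pm w/2$ belong to $\D_m$. They take values in $[1/2,3/2]$. Apply (\ref{eq:sup}) to a sample from $g^\pm$, noting that $d^3/n=O(m^{-1/2}\log^{3/2}m)=o(m^{-2/7})$. By Markov's inequality, the event
\[
\|\hat f_B-g^\pm\|_\infty\le m^{-1/7}/4
\]
has positive probability under $g^\pm$. It then has positive probability under $f$ as well, because $f>0$. Choose one sample from each of the two events, with fitted weights $\hat p^+$ and $\hat p^-$. The polynomial $\sum_i(\hat p_i^+-\hat p_i^-)\beta_{mi}$ is uniformly within $m^{-1/7}/2$ of $w$.

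Delete every term with $i\ge1$ for which both $\hat p_i^+$ and $\hat p_i^-$ are within $n^{-r}$ of $p_i$. At most $2\kappa+1$ terms remain, and the polynomial changes by at most $2(m+1)n^{-r}=o(n^{-1/2})$. The remaining polynomial still alternates in sign at the $2N$ points, so it has at least $2N-1$ zeros in $(0,1)$. After division by $(1-t)^m$, it is a polynomial in $t/(1-t)$ with at most $2\kappa+1$ monomials. By Descartes' rule, such a polynomial has at most $2\kappa$ positive zeros. Hence $2\kappa\ge2N-1$, and so $\kappa\ge N$. This completes the proof of Theorem \ref{thm:kappa} and of assertion (ii). \hfill$\square$

\subsection*{A.4\quad Proof of Theorem \ref{thm:false}}

(a) We use the fact that superefficiency cannot hold everywhere (Le Cam, 1953), and include the argument. For $|\theta|\le1/2$, the density $f_\theta(x)=1+\theta(2x-1)$ equals $\sum_if_\theta(i/m)b_{mi}(x)$. It therefore satisfies (A) with $\pi_m=f_\theta$, and $\sigma(t)\to0$ by (\ref{eq:sup}). Put $\hat\theta=\{\hat f_B(t)-1\}/(2t-1)$. If (i) held for every such $\theta$, then
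\[
e_n(\theta)={\Pr}_\theta\{\sqrt n\,|\hat\theta-\theta|\ge1/2\}\to0 .
\]
Dominated convergence would give $\int_0^{1/2}e_n(\theta)\,d\theta\to0$.

On the other hand, let $0\le\theta\le1/4$. The Kullback--Leibler divergence between the laws of the sample under $\theta+n^{-1/2}$ and under $\theta$ is at most $\int(2x-1)^2/f_\theta\le2/3$. By Pinsker's inequality, their total variation distance is at most $3^{-1/2}$. Hence $e_n(\theta)+e_n(\theta+n^{-1/2})\ge1-3^{-1/2}$. Integrating over $0\le\theta\le1/4$ gives a contradiction.

\medskip\noindent
(b) Take $f\equiv1$, $m=\lceil n^{1/(2k+1)}\rceil$, $\epsilon=m^{-k-\alpha/2}$, and
\[
\pi_m=1+\epsilon\phi,\qquad \phi(t)=(2t-1)\{t(1-t)\}^{k+1}.
\]
Since $\int\phi=0$ and $\epsilon\to0$, we have $\pi_m\in\D_{2k+3}$. Multiplying by $\{t+(1-t)\}^{m-2k-3}$ shows that $\pi_m\in\D_m$. Also $|\epsilon\phi|\le\Delta_m^{2k+\alpha}$, so (A) holds. Theorem \ref{thm:risk} with $g=1$ gives
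\[
\int\epsilon^{-2}\,\E\{\hat f_B(t)-1\}^2\,dt=O\big(m^{\alpha-1/2}\sqrt{\log n}\big)\to0 .
\]
Along a subsequence, the integrand tends to zero for almost every $t$. At such a point, $\sigma(t)=o(\epsilon)$ and $\hat f_B(t)-\pi_m(t)=-\epsilon\phi(t)+o_P(\epsilon)$. The claim follows because $\phi$ vanishes only at $0$, $1/2$ and $1$. \hfill$\square$

\subsection*{A.5\quad Proof of Theorem \ref{thm:clt}}

Write $u=u_t$ and $\rho^2=d/n+m^{-2k-\alpha}$. We first show that
\begin{equation}\label{eq:linear}
Y_t=(P_n-P)(u/f)+O_P(\rho^2).
\end{equation}

By Theorem 1 of Lorentz (1963), a strictly positive function on $[0,1]$ with an $\alpha$-H\"older derivative of order $2k$ is uniformly within $O(m^{-k-\alpha/2})$ of a nonnegative combination of the $b_{mi}$. Apply this to $f-\delta/2$, add $\delta/2$, and normalize. The result is a density $g=\sum_i\gamma_ib_{mi}\in\D_m$ with every $\gamma_i\ge\delta/3$ and $\|f-g\|_\infty=O(\rho)$.

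Put $h=\hat f_B-g$ and $e=\hat f_B-f$. Theorem \ref{thm:risk} gives $\|h\|=O_P(\rho)$. Since $d\rho\to0$, Lemma \ref{lem:dim} gives $\|h\|_\infty=o_P(1)$. By (\ref{eq:score}) and (\ref{eq:basic}), $P_n(h/g)$ and $P_nh^2$ are $O_P(\rho^2)$, and hence so is $P_ne^2$.

The numbers $s_i=\int b_{mi}-P_n(b_{mi}/\hat f_B)$ are nonnegative by (\ref{eq:grad}), and
\[
\sum_i\gamma_is_i=P_n(h/\hat f_B)\le P_n(h/g)=O_P(\rho^2).
\]
Therefore $|\int u-P_n(u/\hat f_B)|\le\sum_is_i=O_P(\rho^2)$. Inserting the identity $1/\hat f_B=1/f-e/f^2+e^2/(f^2\hat f_B)$, we obtain
\[
P_n(ue/f^2)=(P_n-P)(u/f)+O_P(\rho^2).
\]
As $Y_t=P(ue/f^2)$, it remains to bound $(P_n-P)(ue/f^2)$. Split $e=q+(h-q)+(g-f)$, with $q$ as in Lemma \ref{lem:dim}. The first part contributes at most
\[
\|h\|\Big[\sum_{j<d}\{(P_n-P)(uL_j/f^2)\}^2\Big]^{1/2}=O_P\big(\rho\sqrt{d/n}\big).
\]
The second contributes $O(n^{-2})$. The third is nonrandom and contributes $O_P(\rho/\sqrt n)$. This proves (\ref{eq:linear}).

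Next, $0\le u\le1$ and $\int u\le3/\sqrt m$. Chebyshev's inequality for the binomial distribution gives $u(x)\ge5/9$ when $|x-t|\le1/(4\sqrt m)$. Hence $v_t^2=\int u^2/f-(\int u)^2\asymp m^{-1/2}$, uniformly in $t$. The variables $u(x_j)/f(x_j)$ are bounded by $1/\delta$ and $nv_t^2\to\infty$, so Lindeberg's theorem applies to the leading term of (\ref{eq:linear}). The remainder is negligible, because
\[
\sqrt n\,\rho^2/v_t=O\big(m^{3/4}\sqrt{(\log n)/n}\big)+O(m^{3/4-k-\alpha})\to0 .
\]
This proves the asymptotic normality.

Finally, $Y_t^2\le3\delta^{-2}m^{-1/2}\int u_te^2$ by the Cauchy--Schwarz inequality, and $\int_0^1u_t(x)\,dt\le2/\sqrt m$ for every $x$. Thus
\[
\int_0^1\E Y_t^2\,dt\le Cm^{-1}\MISE(\hat f_B).
\]
The normal limit gives $\liminf n\E Y_t^2/v_t^2\ge1$ for each $t$. By Fatou's lemma, the left side is therefore at least $c/(n\sqrt m)$. Hence $\MISE(\hat f_B)\ge c\sqrt m/n$. \hfill$\square$

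\end{document}
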